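# Oracle Properties without Excess Prediction Risk when Many Categories Are Fused: Exact Results for Gaussian and Asymptotic Results for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized linear models of fixed dimension, adaptive fusion penalties for categorial effect modifiers have the oracle properties. In fixed dimension these properties are known to come with unbounded maximal risk. We show that the conflict disappears when the number $d$ of independent zero and equality restrictions satisfied by the true coefficients grows. Risk is squared error weighted by the Fisher information. The design has full rank, and the dispersion is known.

For Gaussian responses we construct a polynomial-time estimator whose risk is strictly below that of maximum likelihood at every parameter value. It equals the oracle estimator with probability tending to one whenever $d\to\infty$ and the non-zero contrasts exceed $CM^{C/d}\sqrt{\log M}$ standard errors. Here $M$ is the larger of the numbers of contrasts and coefficients. For selection that is consistent uniformly over such parameters, $d\to\infty$ is necessary. In the one-way layout with $k\ge4d$ levels, the logarithm of the separation has the optimal order.

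For generalized linear models with bounded linear predictors, smooth concave log-likelihood and small leverages, we obtain the oracle properties for $d\to\infty$ at a separation of order $\sqrt{\log n}$, with an excess risk that vanishes uniformly.

**Keywords:** Categorial Predictors, Fusion, Minimax Estimation, Oracle Properties, Varying-Coefficient Models

## 1 Introduction

When regression coefficients vary with the levels of a factor, one usually wants to know which of them are zero and which are equal. With effect modifiers $u_j\in\{1,\dots,k_j\}$ and $x_0=1$, the predictor of a generalized linear model (GLM) is

$$\eta=\sum_{j=0}^p x_j\sum_{r=1}^{k_j}\beta_{jr}I(u_j=r).\tag{1}$$

It has $q=\sum_jk_j$ coefficients. Oelker, Gertheiss and Tutz (2012), building on Zou (2006) and Bondell and Reich (2009), put adaptive Lasso penalties on the coefficients and their differences. Their Proposition 2 gives the oracle properties for fixed $q$ and fixed true coefficients: the estimate is asymptotically normal, and it finds the true zeros and equalities with probability tending to one.

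Later work allows the dimension to grow. For linear models, Stokell et al. (2021), Wang et al. (2024) and Behdin et al. (2026) recover clusters of coefficients under separation conditions, some of which are optimal up to constants. Nowakowski et al. (2021) treat high-dimensional GLMs. Kaufmann and Kateri (2022) prove consistency results for logistic regression with $q^4/n\to0$, and Song et al. (2025) consider the collapsing of categories under general loss functions.

Such recovery results do not say how an estimator compares with maximum likelihood (ML) when the separation fails. This is the main objection to oracle properties. Leeb and Pötscher (2008) show that, in fixed dimension, consistent detection of zeros makes the maximal scaled risk diverge, while that of ML stays bounded. See also Yang (2005).

Shrinkage estimators can be uniformly better than ML. For one subspace specified in advance, the positive-part James–Stein estimate can also fall exactly into the subspace (Sclove et al., 1972; for likelihood models see Hansen, 2016). With a suitable constant it does so with high probability when the subspace is correct and has large codimension. George (1986) shrinks towards many subspaces but does not select one. Zhou and Hwang (2005) obtain minimax estimates with exact zeros. We know of no earlier estimator that dominates ML and consistently selects among all patterns of zeros and fusions with many restrictions.

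This paper adds a uniform comparison with ML to the two oracle properties. Section 2 does so for GLMs of growing dimension. Section 3 gives exact finite-sample dominance for Gaussian responses. Section 4 shows that, in the Gaussian case, any selection method can be converted into an estimator that dominates ML. Section 5 contains lower bounds. All proofs are in the Appendix.

## 2 Safeguarded Estimation

Let $Z$ be the fixed $n\times q$ design matrix of (1), with rows $z_i^T$ and rank $q$. Let $\beta^*$ be the true coefficient vector, $F(\beta)$ the Fisher information of the sample, and $F=F(\beta^*)$. Loss and risk are

$$\|\hat\beta-\beta^*\|_F^2=(\hat\beta-\beta^*)^TF(\hat\beta-\beta^*),\qquad R(\hat\beta,\beta^*)=\mathbb E\|\hat\beta-\beta^*\|_F^2 .$$

In the Gaussian linear model this is the usual standardized prediction risk, and ML has risk $q$.

The contrasts of interest are $a_l^T\beta$, $l=1,\dots,L$. They are all differences $\beta_{jr}-\beta_{js}$ for a nominal modifier, adjacent differences for an ordinal one, and those single coefficients that may be set to zero. Thus $L\le q(q+1)/2$. Put

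$$\mathcal C=\{l:a_l^T\beta^*\ne0\},\qquad \mathcal C_n=\{l:a_l^T\hat\beta\ne0\}.$$

The *structure* of $\beta$ is the subspace

$$V(\beta)=\{b: a_l^Tb=0\text{ for all $l$ with }a_l^T\beta=0\}.$$

Its codimension $d(\beta)=q-\dim V(\beta)$ is the number of parameters saved by fusion and selection. For example, a nominal modifier with $k$ levels in three clusters contributes at least $k-3$.

With $\sigma_l^2=a_l^TF^{-1}a_l$, the *separation* is

$$\Delta(\beta^*)=\min_{l\in\mathcal C}|a_l^T\beta^*|/\sigma_l ,$$

where an empty minimum is $\infty$. The oracle covariance is $\Sigma^*=H(H^TFH)^{-1}H^T$, where the columns of $H$ form a basis of $V(\beta^*)$.

Let $\hat F=F(\hat\beta^{ML})$, $\tau=4\sqrt{\log n}$ and $\lambda\ge1$. The estimate is obtained in three steps.

1. Compute $t_l=a_l^T\hat\beta^{ML}/(a_l^T\hat F^{-1}a_l)^{1/2}$. Let $\hat V$ be the subspace on which all contrasts with $|t_l|\le\tau$ vanish, and let $\hat d$ be its codimension.
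2. Let $\bar\beta$ minimize $\|b-\hat\beta^{ML}\|_{\hat F}^2$ over $b\in\hat V$, and let $W$ be the minimum.
3. Set $\hat\beta=\bar\beta$ if
$$\text{no }|t_l|\text{ lies in }(\tau,3\tau]\qquad\text{and}\qquad W\le\tfrac32\max(\hat d,\lambda).\tag{2}$$
Otherwise set $\hat\beta=\hat\beta^{ML}$.

We call this the *basic* version. The *strict* version also requires $\hat d\ge\lambda$ in Step 3.

The first condition in (2) ensures that, with high probability, only one structure can be accepted, and that this structure is determined by $\beta^*$. The idea of releasing a result only after a stability check is taken from Dwork and Lei (2009). The second condition ensures, for large $\hat d$, that the squared bias introduced by fusion is smaller than the variance removed.

### 2.1 Computational Issues

For each predictor, form a graph on the levels and an extra vertex representing zero, with an edge for each contrast with $|t_l|\le\tau$. The connected components determine $\hat V$. After the ML fit, only one weighted least squares problem has to be solved.

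Equivalently, $\hat\beta$ minimizes the least squares approximation of the likelihood (Wang and Leng, 2007) plus an adaptive fusion penalty with weights in $\{0,\infty\}$. The weights are chosen jointly through (2).

### 2.2 Large Sample Properties

Let $I$ and $I^+$ be fixed compact intervals, with $I$ in the interior of $I^+$ and $I^+$ known. We assume the following.

**(A1)** The responses are independent and follow a non-degenerate exponential family with known dispersion $\varphi$. The log-likelihood contributions are $\ell_i(t)=\{y_i\vartheta(t)-\psi(\vartheta(t))\}/\varphi$. On $I^+$, the function $\vartheta$ is three times continuously differentiable, has non-zero derivative, and takes values in the interior of the natural parameter space.

**(A2)** $z_i^T\beta^*\in I$ for all $i$.

**(A3)** The log-likelihood is concave on $\mathfrak B=\{\beta:z_i^T\beta\in I^+\text{ for all }i\}$, and $\hat\beta^{ML}$ maximizes it on $\mathfrak B$.

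Logit, probit and log-linear Poisson models are covered. Let $\rho$ be the largest diagonal entry of $Z(Z^TZ)^{-1}Z^T$, and put

$$\delta_n=\{\rho\,(q+\log n)\log n\}^{1/2}.$$

If $\rho=O(q/n)$, then $\delta_n\to0$ whenever $q^2\log n=o(n)$.

**Proposition 1** *Assume (A1)–(A3). There are constants $c,C>0$, depending only on the family, the link, $\varphi$, $I$ and $I^+$, such that the following holds whenever $n\ge3$, $\delta_n\le c$ and $1\le\lambda\le q+\log n$.*

*Suppose $\Delta(\beta^*)\ge16\sqrt{\log n}$ and, for the strict version, $d(\beta^*)\ge\lambda$. With $\alpha_n=e^{-c\max(d(\beta^*),\lambda)}+n^{-2}$:*

*(a) for every $v$ with $v^T\Sigma^*v>0$,*
$$\sup_x\left|\mathbb P\left(\frac{v^T(\hat\beta-\beta^*)}{\sqrt{v^T\Sigma^*v}}\le x\right)-\Phi(x)\right|\le C(\delta_n+\alpha_n);$$

*(b) $\mathbb P(\mathcal C_n\ne\mathcal C)\le C\alpha_n$.*

*For every $\beta^*$ satisfying (A2), whatever its structure and separation:*

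*(c) the basic version has $R(\hat\beta,\beta^*)\le R(\hat\beta^{ML},\beta^*)+C\lambda$;*

*(d) the strict version has $R(\hat\beta,\beta^*)\le R(\hat\beta^{ML},\beta^*)+C(e^{-c\lambda}+n^{-1})$ and*
$$\mathbb P\left(\|\hat\beta-\beta^*\|_F>\|\hat\beta^{ML}-\beta^*\|_F\right)\le C(e^{-c\lambda}+n^{-2}).$$

Let $\delta_n\to0$, and let $\lambda\to\infty$ arbitrarily slowly. The basic version then has both oracle properties for every structure. Under (A1)–(A3) and with bounded covariates, this includes the fixed-dimensional regime of Oelker et al. (2012).

The bound in (c) does not depend on $q$ or $n$. For $q\to\infty$ the ML risk is at least of order $q$, by Lemmas 1 and 2 of the Appendix. So if $\lambda=o(q)$, the worst-case ratio of the risks is at most $1+o(1)$.

The strict version gives up structures with fewer than $\lambda$ restrictions. In return, even its additive excess risk vanishes uniformly.

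## 3 Special Case: Gaussian Responses

Let $y\sim N(Z\beta^*,\varphi I_n)$ with known $\varphi$ and arbitrary $\beta^*\in\mathbb R^q$. No leverage condition is needed. We assume that at least three of the $a_l$ are linearly independent, and we put $M=\max(L,q)$. Let $\hat\beta^{or}$ be the oracle estimate, that is, ML on $V(\beta^*)$. Its distribution is $N(\beta^*,\Sigma^*)$.

We use the standardized coordinates

$$X=F^{1/2}\hat\beta^{ML},\qquad \nu=F^{1/2}\beta^*,\qquad \xi=X-\nu,\qquad g_l=F^{-1/2}a_l/\sigma_l.\tag{3}$$

Then $\xi\sim N(0,I_q)$, and the $g_l$ are unit vectors. For a structure $V$, let $\mathcal N(V)$ index the contrasts that vanish on $V$. Let $P_V$ be the orthogonal projection onto the span of $\{g_l:l\in\mathcal N(V)\}$.

Fix $\kappa\in(1,2)$ and put $\varepsilon=(2-\kappa)/20$. For a large constant $B$, choose thresholds

$$\tau_1\ge\dots\ge\tau_q,\qquad \tau_d\ge B\,M^{B/d}\sqrt{\log M}.\tag{4}$$

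For each structure $V$ of codimension $d\ge B$, define

$$U_V=\{x:|g_l^T(I-P_V)x|>4\tau_d\ \text{ for all }l\notin\mathcal N(V)\},$$
$$K_V=\{x:|g_l^TP_Vx|\le\tau_d\ \text{ for all }l\}.$$

The sets $U_V\cap K_V$ are disjoint, as shown in the Appendix. On $U_V\cap K_V$ put

$$G(x)=f_d(\|P_Vx\|^2)\,P_Vx,\qquad f_d(r)=\min\{1,(\kappa d/r)^{\varepsilon d}\}.$$

Elsewhere put $G(x)=0$. Let $\mathcal A$ be the union of the sets $U_V\cap K_V\cap\{\|P_Vx\|^2\le\kappa d\}$.

The last ingredient is an average of James–Stein corrections. Let $\mathcal T$ be the set of linearly independent triples among the $g_l$. For $T\in\mathcal T$, let $Q_T$ be the orthogonal projection onto the span of $T$, and put

$$J(x)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\frac{Q_Tx}{\max(1,\|Q_Tx\|^2)}.$$

The estimate is defined by

$$F^{1/2}\hat\beta=X-G(X)-\frac{\varepsilon}{M}\,1\{X\notin\mathcal A\}\,J(X).\tag{5}$$

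For each $d$, the only candidate for $\mathcal N(V)$ is $\{l:|g_l^TX|\le\tau_d\}$. Hence (5) requires at most $q$ candidate structures and $M^3$ three-dimensional projections.

**Proposition 2** *For each $\kappa\in(1,2)$ there is a constant $B=B(\kappa)$ such that, for every full-rank design and all thresholds (4), the estimate (5) satisfies:*

*(a) $R(\hat\beta,\beta^*)<q$ for every $\beta^*\in\mathbb R^q$;*

*(b) if $d=d(\beta^*)\ge B$ and $\Delta(\beta^*)>5\tau_d$, then*
$$\mathbb P\left(\hat\beta=\hat\beta^{or}\text{ and }\mathcal C_n=\mathcal C\right)\ge1-\mathbb P(\chi_d^2>\kappa d)-4Le^{-\tau_d^2/2}.$$

The estimator does not use $d(\beta^*)$, and the probability in (b) tends to one whenever $d\to\infty$. With equality in (4) and $d\ge\log M$, the required separation is $O(\sqrt{\log M})$.

Larger thresholds give a smaller error probability. If also $\tau_q^2\ge q+2\log(4L)$, the Chernoff bound shows that the error probability in (b) is at most

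$$2\exp\{-d(\kappa-1-\log\kappa)/2\}.\tag{6}$$

As $\kappa\uparrow2$, the exponent per restriction approaches $(1-\log2)/2$. Section 5 shows that this constant is optimal.

## 4 Alternative Selection Strategies

In correlated designs, other selection methods may need less separation than thresholding of ML contrasts. We keep the model of Section 3 and let $\mathcal S$ be any measurable rule that maps a response vector to a structure.

As in randomized selective inference (Tian and Taylor, 2018), we apply the rule to a perturbed response. Let $y'=y+\sigma\sqrt\varphi\,\zeta'$, where $\zeta'\sim N(0,I_n)$ is independent of $y$. Let $V=\mathcal S(y')$ have codimension $d$, and let $Y$ be the vector $X$ of (3) computed from $y'$. Accept $V$ if

$$d\ge B\log M,\qquad \|P_VY\|^2\le2(1+\sigma^2)d,\qquad \|P_VX\|^2\le\kappa d.$$

On acceptance put $F^{1/2}\hat\beta=X-P_VX$. Otherwise put $F^{1/2}\hat\beta=X-(\varepsilon/M)J(X)$.

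**Proposition 3** *For each $\kappa\in(1,2)$ there are constants $B$ and $\sigma$, depending only on $\kappa$, such that for every full-rank design and every rule $\mathcal S$:*

*(a) $R(\hat\beta,\beta^*)<q$ for every $\beta^*\in\mathbb R^q$;*

*(b) if $d=d(\beta^*)\ge B\log M$, then*
$$\mathbb P\left(\hat\beta=\hat\beta^{or}\text{ and }\mathcal C_n=\mathcal C\right)\ge\mathbb P\{\mathcal S(y')=V(\beta^*)\}-2\,\mathbb P(\chi^2_d>\kappa d).$$

The vector $y'$ follows the same model as $y$, with the variance multiplied by $1+\sigma^2$. So for full-rank Gaussian designs and structures with $d\ge B\log M$, every recovery theorem carries over to an estimator that dominates ML, at the cost of a constant factor in the noise level.

## 5 Lower Bounds

The following bounds concern Gaussian responses with known variance. They hold for all estimators, including randomized ones.

**Proposition 4**

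*(a) Take any full-rank design and a structure $V$ of codimension $d\ge1$. Suppose $R(\hat\beta,\beta^*)\le q+b$ for all $\beta^*\in\mathbb R^q$, where $b\ge0$. Suppose also that, for some finite $\Delta$, $\mathbb P(\mathcal C_n\ne\mathcal C)\le\alpha$ whenever $V(\beta^*)=V$ and $\Delta(\beta^*)\ge\Delta$. Then, with an absolute constant $C$,*
$$\alpha\ge e^{-C(d+b)}.$$
*If $d\to\infty$ and $b=o(d)$, then $\alpha\ge\exp\{-d(1-\log2)/2-o(d)\}$.*

*(b) Take the model $\eta=\beta_0(u)$ with a nominal modifier, $k$ equally frequent levels, and all differences as contrasts. Let $2\le d\le k/4$ and $\Delta\ge1$. Suppose $\mathbb P(\mathcal C_n=\mathcal C)\ge1/2$ whenever $d(\beta^*)=d$ and $\Delta(\beta^*)\ge\Delta$. Then $\Delta^2\ge\log(k/16)$. If also $R(\hat\beta,\beta^*)\le k$ for all $\beta^*$, then*
$$\Delta\ge\frac{k^{3/d}}{80\,d}.$$

Part (a) has three consequences.

- Bounded excess risk and $\alpha\to0$ together require $d\to\infty$.
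- For bounded $d$ and small $\alpha$, the excess risk is at least of order $\log(1/\alpha)$. This is the order that Proposition 1(b) and (c) give when $\lambda$ is a multiple of $\log(1/\alpha)$, as long as $n^{-2}=o(\alpha)$ and $\lambda$ is in the permitted range.
- The limiting exponent in (6) cannot be improved, however large the separation.

For the model in (b), let $\Delta_*(k,d)$ be the infimum of the separations at which both requirements can be met. Propositions 2 and 4 give, for large $k$ and $B\le d\le k/4$,

$$\log\Delta_*(k,d)\asymp\log\log k+\frac{\log k}{d}.$$

For the lower bound, use the second inequality of (b) if $d\le\log k/\log\log k$, and the first otherwise. In this range, a polylogarithmic separation is therefore compatible with exact dominance if and only if $d$ is at least of order $\log k/\log\log k$.

## 6 Summary and Discussion

Fusion is most useful when it removes many parameters, and in that case the oracle properties need not cost anything in prediction risk. For Gaussian responses this holds exactly, at every parameter value. For GLMs under (A1)–(A3) with $\delta_n\to0$, it holds up to a uniformly vanishing term.

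We have not proved exact dominance for non-Gaussian responses, and we have assumed a known dispersion and a design of full rank. The comparison with ML concerns the total risk. It gives no uniform guarantee for a single coefficient or for confidence intervals after selection. The constants have not been optimized. Finally, the check (2) is conservative, since one ambiguous contrast makes the procedure return the ML estimate.

## Appendix

The constants $c$ and $C$ may change from line to line. Norms without a subscript are Euclidean or operator norms.

### Proof of Proposition 1

We use the coordinates (3), although $\xi$ is no longer normal. Put $\tilde z_i=F^{-1/2}z_i$, $\eta_i=z_i^T\beta^*$ and $\gamma=\sqrt{\rho\log n}\le\delta_n$.

The Fisher weight $\psi''(\vartheta(t))\vartheta'(t)^2/\varphi$ is Lipschitz and bounded away from zero on $I^+$. Hence $\|\tilde z_i\|^2\le C\rho$ and $\|\sum_i\tilde z_i\tilde z_i^T\|\le C$.

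The standardized score $S=\sum_i\tilde z_i\ell_i'(\eta_i)$ has mean zero and identity covariance. By (A1) and (A2), the $y_i$ are uniformly sub-exponential. For a unit vector $u$, Bernstein's inequality gives

$$\mathbb P(|u^TS|>x)\le2\exp\{-x^2/(2+C\sqrt\rho\,x)\}.\tag{7}$$

**Lemma 1** *There is an event $\mathcal E$ of probability at least $1-Cn^{-2}$ on which*
$$\|\xi-S\|\le C\delta_n,\qquad \gamma\|\xi\|\le C\delta_n,\qquad \|F^{-1/2}\hat FF^{-1/2}-I\|\le C\gamma,$$
*and $\max_l|g_l^TS|\le3\sqrt{\log n}$.*

*Proof.* Apply (7) to the at most $n^2$ vectors $g_l$, to the directions of the $\tilde z_i$, and to a $1/2$-net of the unit sphere with at most $5^q$ points. With the required probability this gives the last assertion and

$$\max_i|\tilde z_i^TS|\le C\gamma,\qquad \|S\|\le C\sqrt{q+\log n}.$$

For independent, centered, uniformly sub-exponential $w_i$, the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) gives

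$$\mathbb P\Big(\Big\|\sum_iw_i\tilde z_i\tilde z_i^T\Big\|>t\Big)\le2q\exp\{-ct^2/(\rho+\rho t)\}.$$

So we may also assume

$$\Big\|I+\sum_i\ell_i''(\eta_i)\tilde z_i\tilde z_i^T\Big\|\le C\gamma,\qquad \Big\|\sum_i(1+|y_i|)\tilde z_i\tilde z_i^T\Big\|\le C.$$

If $\|x-S\|\le1$, then $\max_i|\tilde z_i^Tx|\le C\gamma$, so $\beta^*+F^{-1/2}x$ is interior to $\mathfrak B$. Since $|\ell_i'''|\le C(1+|y_i|)$ on $I^+$, the Hessian of the log-likelihood, as a function of $x$, is within $C\gamma$ of $-I$ along the segment from $0$ to $x$. The gradient at $x$ is therefore $S-x$ plus a vector of norm at most $C\delta_n$.

For a large constant $C'$, the gradient points inwards on the sphere $\|x-S\|=C'\delta_n$. Thus there is a strict local maximum inside this sphere. By (A3) it is the unique global maximum, which is $\xi$. This proves the first two assertions. The third follows from $\max_i|\tilde z_i^T\xi|\le C\gamma$ and the Lipschitz property of the weights. ∎

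**Lemma 2** *Let $P$ be a fixed orthogonal projection of rank $d$, and let $\max(d,1)\le N\le q+\log n$. Then*
$$\mathbb P(\|PS\|^2<0.9d)\le Ce^{-cd},\qquad \mathbb P(\|PS\|^2>1.4N)\le Ce^{-cN}.$$

*Proof.* We use Gaussian linearization, as in Spokoiny and Zhilova (2013). If $\|t\|\le C\sqrt N$, then $\max_i|\tilde z_i^Tt|\le C\delta_n$. Expanding the cumulant functions of the summands to second order gives, for small $\delta_n$,

$$\mathbb Ee^{t^TS}\le e^{1.01\|t\|^2/2},\qquad |\mathbb Ee^{\mathrm it^TS}|\le e^{-0.99\|t\|^2/2}.$$

Let $\zeta\sim N(0,P)$ be independent of $S$, and let $u=0.01$. Then

$$\mathbb Ee^{-u\|PS\|^2/2}=\mathbb Ee^{\mathrm i\sqrt u\,\zeta^TS}\le(1+0.99u)^{-d/2}+\mathbb P(\chi_d^2>4d).$$

The last term is at most $e^{-0.8d}$, and $\log(1+0.99u)>0.9u$. Markov's inequality gives the first claim.

By (7) and a net argument, $\mathbb P(\|PS\|>C_1\sqrt N)\le2e^{-N}$ for some $C_1$. If $\|PS\|\le C_1\sqrt N$, shifting the mean of $\zeta$ gives

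$$\mathbb E_\zeta\left[e^{\sqrt u\,\zeta^TS}\,1\{\|\zeta\|\le(C_1+2)\sqrt N\}\right]\ge\tfrac34e^{u\|PS\|^2/2}.$$

Taking expectations,

$$\mathbb E\left[e^{u\|PS\|^2/2}\,1\{\|PS\|\le C_1\sqrt N\}\right]\le\tfrac43(1-1.01u)^{-N/2}.$$

Since $-\log(1-1.01u)<1.4u$, Markov's inequality gives the second claim. ∎

**(i) Only one structure can be accepted.** On $\mathcal E$ we have $|g_l^T\xi|\le0.8\tau$, and every estimated standard error lies between $0.95\sigma_l$ and $1.05\sigma_l$. Hence $|t_l|\le\tau$ implies $|g_l^T\nu|\le1.85\tau$, while $|t_l|>3\tau$ implies $|g_l^T\nu|>2.05\tau$.

On $\mathcal E$, acceptance therefore implies $\hat V=V^\circ$, where $V^\circ$ is the non-random subspace on which all contrasts with $|g_l^T\nu|\le2\tau$ vanish. Let $d$ be its codimension, $P=P_{V^\circ}$ and $N=\max(d,\lambda)$.

**(ii) The estimated metric.** Put $\Gamma=F^{-1/2}\hat FF^{-1/2}$, and let $I-\hat P$ be the $\Gamma$-orthogonal projection onto $\ker P$. For any $x$, the vector $u=(\hat P-P)x$ lies in $\ker P$. Thus $u^T\Gamma\hat Px=0$ and $u^TPx=0$, which gives $u^T\Gamma u=-u^T(\Gamma-I)Px$. On $\mathcal E$ it follows that

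$$\|(\hat P-P)x\|\le C\gamma\|Px\|.\tag{8}$$

If also $\hat V=V^\circ$, then $F^{1/2}\bar\beta=X-\hat PX$ and $W=(1+O(\gamma))\|PX\|^2$.

**(iii) Parts (a) and (b).** The separation is at least $4\tau$, so $V^\circ=V(\beta^*)$ and $P\nu=0$. On $\mathcal E$, zero contrasts have $|t_l|\le\tau$, and the others have $|t_l|\ge3.2\tau/1.05>3\tau$.

If also $\|PS\|^2\le1.4N$, then $W\le1.5N$, and $V^\circ$ is accepted. By Lemmas 1 and 2 and by (8), outside an event of probability $C\alpha_n$,

$$F^{1/2}(\hat\beta-\beta^*)=(I-P)S+\omega,\qquad \omega\in\ker P,\quad\|\omega\|\le C\delta_n.\tag{9}$$

Put $u=(I-P)F^{-1/2}v$. Then $\|u\|^2=v^T\Sigma^*v$, and (9) gives $v^T(\hat\beta-\beta^*)=u^TS+u^T\omega$. The Berry–Esseen bound for $u^TS/\|u\|$ is $C\sqrt\rho$, which proves (a).

By (7), $\max_l|g_l^T(I-P)S|\le3\sqrt{\log n}$ except with probability $Cn^{-2}$. Then (9) shows that no non-zero contrast is estimated as zero. All zero contrasts vanish on $V^\circ$. This proves (b).

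**(iv) Parts (c) and (d).** Let $D$ be the loss of $\hat\beta$ minus the loss of $\hat\beta^{ML}$. It is zero unless a structure is accepted.

We always have $\|\xi\|^2\le Cn$ and $\hat F\succeq cF$, and $W\le Cn$ on acceptance. Hence $|D|\le Cn$, and the complement of $\mathcal E$ contributes at most $C/n$ to $\mathbb ED$.

On $\mathcal E$, acceptance implies $\|PX\|^2\le1.51N$. By (8) and Lemma 1,

$$D=\|\hat PX\|^2-2\xi^T\hat PX=\|PX\|^2-2\xi^TPX+O(\delta_nN).\tag{10}$$

In particular $D\le C(N+\sqrt N\|PS\|)$, and $\mathbb E\|PS\|^2=d\le N$.

Suppose $d<\lambda$. The strict version then never accepts on $\mathcal E$, and the basic version has $\mathbb E[D1_{\mathcal E}]\le C\lambda$.

Suppose $d\ge\lambda$, so that $N=d$. By Lemma 2 and (7), except with probability $Ce^{-cd}$,

$$0.9d\le\|PS\|^2\le1.4d,\qquad |S^TP\nu|\le0.01\sqrt d\,\|P\nu\|.$$

If these bounds and $\mathcal E$ hold, acceptance implies $\|P\nu\|\le\|PX\|+\|P\xi\|\le2.5\sqrt d$. Since $\xi^TPX=\|P\xi\|^2+\xi^TP\nu$, equation (10) gives

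$$D\le(1.51-1.8+0.05+C\delta_n)\,d<0.$$

Thus $\mathbb P(\mathcal E\cap\{D>0\})\le Ce^{-cd}$. The Cauchy–Schwarz inequality gives $\mathbb E[D1_{\mathcal E}]\le Cde^{-cd/2}$, which is at most $Ce^{-c\lambda}$ after adjusting the constants. This proves (c) and (d). ∎

### Proof of Proposition 2

In this proof $C$ is an absolute constant. We take $B\ge12/\varepsilon$ and enlarge it at the end. We use Stein's (1981) identity $\mathbb E[\xi^Th(X)]=\mathbb E\operatorname{div}h(X)$ for Lipschitz maps $h$.

**(i) Uniqueness.** Let $x\in U_V\cap K_V$, where $V$ has codimension $d$. Then $|g_l^Tx|\le\tau_d$ for $l\in\mathcal N(V)$, and $|g_l^Tx|>3\tau_d$ otherwise. If $\max_l|g_l^T(x-\nu)|\le\tau_q$, it follows that

$$\mathcal N(V)=\{l:|g_l^T\nu|\le2\tau_d\}.\tag{11}$$

For a given $\nu$, at most one structure satisfies (11). Indeed, suppose $V$ and $V'$ both do, with codimensions $d\le d'$. Then $\tau_{d'}\le\tau_d$, so $\mathcal N(V')\subseteq\mathcal N(V)$ and $d'\le d$. Hence $d=d'$ and $V=V'$.

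Taking $\nu=x$ shows that the sets $U_V\cap K_V$ are disjoint.

**(ii) Decomposition of the loss.** Write $G=G(X)$, $J=J(X)$ and $a=\varepsilon/M$. Since $\|J\|\le1$, the loss of $\hat\beta$ minus $\|\xi\|^2$ is at most $D_1+D_2$, where

$$D_1=-2\xi^TG+(1+\varepsilon)\|G\|^2+2a\|\xi\|\,1\{X\in\mathcal A\},$$
$$D_2=-2a\,\xi^TJ+(1+1/\varepsilon)a^2\|J\|^2 .$$

Let $j(x)$ be the average of $1/\max(1,\|Q_Tx\|^2)$ over $\mathcal T$. The summand of $J$ indexed by $T$ has divergence $3$ where $\|Q_Tx\|<1$, and $\|Q_Tx\|^{-2}$ where $\|Q_Tx\|>1$. Thus $\operatorname{div}J\ge j$. By convexity, $\|J\|^2\le j$.

Put $m=\min_T\|Q_T\nu\|$. Since $(1+1/\varepsilon)a\le1$, Stein's identity and Jensen's inequality give

$$\mathbb ED_2\le-a\,\mathbb Ej(X)\le-\frac{\varepsilon M^{-4}}{4+m^2}.\tag{12}$$

If no structure has codimension at least $B$, then $D_1=0$ and (a) follows. Otherwise $M\ge B$, and for large $B$ it suffices to prove

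$$(4+m^2)\,\mathbb ED_1\le CM^{-6}.\tag{13}$$

**(iii) Reduction to one structure.** For a structure $V$ of codimension $d\ge B$, write $P=P_V$, $r=\|PX\|^2$, $w=\|P\nu\|$ and

$$\Psi_V=f_d(r)\{(2-17\varepsilon)d-2\xi^TPX\}.$$

We have $m\le w$, because the range of $P$ contains a triple from $\mathcal T$.

Put $\Omega=q+\|\xi\|^2$ and $\varrho=\max(1,r/(\kappa d))$. Then $4+w^2\le4+2r+2\|\xi\|^2\le C\Omega\varrho$ and $|\Psi_V|\le Cf_d(r)\Omega\varrho^{1/2}$. Since $f_d(r)=\varrho^{-\varepsilon d}$ and $\varepsilon d\ge3$,

$$(4+w^2)|\Psi_V|\le C\Omega^2f_d(r)^{1/2}.\tag{14}$$

Because $rf_d(r)\le\kappa d$, the same calculation applies to $D_1$ on $U_V\cap K_V$. Hence, everywhere,

$$(4+m^2)|D_1|\le C\Omega^2.\tag{15}$$

Also $\mathbb E\Omega^4\le CM^4$.

Let $\mathcal G=\{\max_l|g_l^T\xi|\le\tau_q,\ 2a\|\xi\|\le1\}$. Then

$$\mathbb P(\mathcal G^c)\le2Me^{-\tau_q^2/2}+\mathbb P(\chi_q^2>100M^2)\le CM^{-16}.$$

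If no structure of codimension at least $B$ satisfies (11), then $D_1=0$ on $\mathcal G$. In that case (13) follows from (15) and the Cauchy–Schwarz inequality.

Otherwise let $V$ be the unique such structure. Since $(1+\varepsilon)\kappa d+1\le(2-17\varepsilon)d$, step (i) gives $D_1\le1_{U_V}1_{K_V}\Psi_V$ on $\mathcal G$, with the indicators evaluated at $X$. By (14), (15) and the Cauchy–Schwarz inequality,

$$\mathbb ED_1\le\mathbb E[1_{U_V}1_{K_V}\Psi_V]+\frac{CM^{-6}}{4+m^2}.$$

The factor $1_{U_V}$ depends only on $(I-P)X$, and $1_{K_V}\Psi_V$ depends only on $PX$. They are therefore independent, and it remains to show

$$(4+w^2)\,\mathbb E[1_{K_V}\Psi_V]\le CM^{-6}.\tag{16}$$

**(iv) The case $d\le64\varepsilon^{-2}\log M$.** Stein's identity gives

$$\mathbb E[f_d(r)\,\xi^TPX]=\mathbb E[d\,f_d(r)+2rf_d'(r)]\ge(1-2\varepsilon)d\,\mathbb Ef_d(r).$$

So $\mathbb E\Psi_V\le0$, and $\mathbb E[1_{K_V}\Psi_V]\le\mathbb E[1_{K_V^c}|\Psi_V|]$.

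Outside $K_V$ we have $r>\tau_d^2\ge\kappa dM^{2B/d}$, by (4) and $B^2\ge128\varepsilon^{-2}$. There $f_d(r)^{1/2}\le M^{-\varepsilon B}\le M^{-8}$. Now (14) gives (16).

**(v) The case $d>64\varepsilon^{-2}\log M$.** Consider the event

$$\mathcal H=\{(1-\varepsilon)d\le\|P\xi\|^2\le4d,\ \ |\xi^TP\nu|\le\varepsilon\sqrt d\,w\}.\tag{17}$$

Normal and chi-square tail bounds give $\mathbb P(\mathcal H^c)\le4e^{-\varepsilon^2d/4}\le4M^{-16}$.

On $\mathcal H\cap\{r\le4d\}$ we have $w\le4\sqrt d$. Therefore

$$\xi^TPX=\|P\xi\|^2+\xi^TP\nu\ge(1-5\varepsilon)d,$$

and $\Psi_V\le0$. On $\{r>4d\}$ we have $f_d(r)^{1/2}\le2^{-\varepsilon d/2}\le M^{-8}$. Using (14), with the Cauchy–Schwarz inequality on $\mathcal H^c$, we obtain (16). This completes the proof of (a).

**(vi) Part (b).** Let $V=V(\beta^*)$ and $P=P_V$, so that $PX=P\xi$. With at least the stated probability, $\|P\xi\|^2\le\kappa d$ and

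$$|g_l^TP\xi|\le\tau_d,\qquad |g_l^T(I-P)\xi|\le\tau_d\qquad\text{for all }l.$$

Then $X\in U_V\cap K_V\cap\mathcal A$, and (5) equals $(I-P)X=F^{1/2}\hat\beta^{or}$. Since $X\in U_V$, no further contrast vanishes. ∎

### Proof of Proposition 3

**(a)** Write $P=P_V$. Use step (ii) of the preceding proof, with acceptance in place of $\{X\in\mathcal A\}$, and with $G=PX$ on acceptance and $G=0$ otherwise. The bounds (12) and (15) remain valid. If acceptance is possible at all, then $M\ge B$. It therefore suffices to show $\mathbb P(D_1>0)\le CM^{-16}$.

Put $p=1/(1+\sigma^2)$. Gaussian conditioning gives

$$\xi=p(Y-\nu)+\sqrt{1-p}\,\zeta,$$

where $\zeta\sim N(0,I_q)$ is independent of $y'$. Given $y'$, the structure $V$ is fixed. Define $\mathcal H$ by (17) with $\zeta$ in place of $\xi$. If $d\ge B\log M$ and $B\ge64\varepsilon^{-2}$, the conditional probability of $\mathcal H^c$ is at most $4M^{-16}$.

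On $\mathcal H$, acceptance implies

$$w=\|PX-P\xi\|\le\sqrt{2d}+2\sqrt d+\sqrt{2pd}+pw.$$

For small $p$ this gives $w\le4\sqrt d$, and then $\|P\xi-P\zeta\|\le C\sqrt{pd}$. Consequently

$$\xi^TPX=\|P\xi\|^2+\xi^TP\nu\ge(1-5\varepsilon-C\sqrt p)\,d.$$

Choose $\sigma$ so that $C\sqrt p\le\varepsilon$. If also $2a\|\xi\|\le1$, then $D_1\le(2-17\varepsilon)d-2(1-6\varepsilon)d<0$. Since $\mathbb P(2a\|\xi\|>1)\le CM^{-16}$, the claim follows.

**(b)** For $V=V(\beta^*)$, both $\|P_VY\|^2/(1+\sigma^2)$ and $\|P_VX\|^2$ are $\chi^2_d$-distributed. A union bound gives the result, because $\hat\beta^{or}$ has structure $V(\beta^*)$ almost surely. ∎

### Proof of Proposition 4

Write $\hat X=F^{1/2}\hat\beta$. The risk arguments compare $\hat X$ with Bayes rules for wide normal priors, as in Blyth (1951). Part (a) is a constrained risk inequality in the spirit of Brown and Low (1996).

**(a)** Let $P=P_V$, and choose $\nu_0\in\ker P$ with $g_l^T\nu_0\ne0$ for all $l\notin\mathcal N(V)$. Give $(I-P)\nu$ the prior $N(T^2\nu_0,T^2(I-P))$. Let $\mathbb P_0$ be the resulting law when $P\nu=0$. Let $\mathbb P_1$ be the law when, independently, $P\nu\sim N(0,sP)$ for some $s>1$.

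Put $A=\{P\hat X=0\}$. Under $\mathbb P_0$, the parameter has structure $V$ and separation at least $\Delta$ with probability tending to one as $T\to\infty$. Hence $\mathbb P_0(A^c)\le\alpha+o(1)$.

Under $\mathbb P_1$, the average risk is the posterior variance plus the mean squared distance from the posterior mean. Therefore

$$q+b\ge(q-d)\frac{T^2}{1+T^2}+\frac{ds}{1+s}+\frac{s^2}{1+s}\,\mathbb E_1[\Lambda1_A],\qquad \Lambda=\frac{\|PX\|^2}{1+s}.$$

Under $\mathbb P_1$, $\Lambda$ is $\chi_d^2$-distributed. Define $\mathrm d\mathbb Q=(\Lambda/d)\,\mathrm d\mathbb P_1$. Under $\mathbb Q$, $\Lambda$ is $\chi^2_{d+2}$-distributed, and the last display gives

$$\mathbb Q(A)\le p_s+o(1),\qquad p_s=\frac{d+b(1+s)}{ds^2}.$$

On the observations, the likelihood ratio of $\mathbb Q$ to $\mathbb P_0$ is an increasing function of $\|PX\|^2$. If $p_s<1$, the Neyman–Pearson lemma and $T\to\infty$ yield

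$$\alpha\ge\mathbb P\{\chi_d^2>(1+s)t_s\},\tag{18}$$

where $t_s$ is the $p_s$-quantile of $\chi^2_{d+2}$.

For $s=2+4b/d$ we have $p_s\le1/2$ and $t_s\le d+2\le3d$. Thus $\alpha\ge\mathbb P(\chi_1^2>9d+12b)\ge e^{-C(d+b)}$.

Now fix $s>1$, and let $d\to\infty$ with $b=o(d)$. Then $p_s\to s^{-2}$ and $t_s/d\to1$. By Cramér's theorem, the right side of (18) is $\exp\{-d(s-\log(1+s))/2+o(d)\}$. Letting $s\downarrow1$ proves the second claim.

**(b)** Here $X\sim N(\nu,I_k)$, and the standardized contrasts are $(\nu_r-\nu_s)/\sqrt2$.

*(i)* Arrange the levels in $\lfloor k/2\rfloor$ pairs that lie far from each other and from a possible remaining level. Tie $d-1$ of the pairs. Give each of the other $h\ge k/4$ pairs the standardized difference $\Delta$, and call the result the reference parameter.

Tying one of these $h$ pairs at its midpoint gives $h$ parameters with distinct structures, codimension $d$ and separation at least $\Delta$. Each has Kullback–Leibler divergence $\Delta^2/2$ from the reference. Fano's inequality gives

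$$\frac12\le\frac{\Delta^2/2+\log2}{\log h},$$

so $\Delta^2\ge\log(k/16)$.

*(ii)* Put $T=4k^2\Delta$ and $s=\sqrt{1+T^2}\le5k^2\Delta$. Under the prior $\nu\sim N(0,T^2I_k)$ we have $X\sim N(0,s^2I_k)$. The Bayes rule is $(1-s^{-2})X$, with Bayes risk $k-k/s^2$.

Since $\hat X$ has risk at most $k$, its mean squared distance from the Bayes rule is at most $k/s^2$. The same holds for $X$. Hence

$$\mathbb E\|\hat X-X\|^2\le4k/s^2.\tag{19}$$

Consider the structures $V$ that tie exactly $d$ disjoint pairs of levels. Their number is

$$\frac{k!}{(k-2d)!\,2^d\,d!}\ge\left(\frac{k^2}{8d}\right)^d .$$

For each of them, let $\mathbb P_V$ be the law under the prior $\nu\sim N(0,T^2(I-P_V))$. Every contrast outside $\mathcal N(V)$ then has prior variance at least $T^2/2$. By a union bound, the separation is below $\Delta$ with prior probability at most $k^2\Delta/(\sqrt\pi\,T)<1/4$.

So the event $A_V=\{V(\hat\beta)=V\}$ has $\mathbb P_V(A_V)\ge3/8$. Also $\mathbb P_V(\|P_VX\|^2\le1/4)\le\mathbb P(\chi_2^2\le1/4)\le1/8$. Therefore

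$$\mathbb E_V[\|P_VX\|^2\,1_{A_V}]\ge1/16.$$

The density of $N(0,s^2I_k)$ is everywhere at least $s^{-d}$ times the density of $X$ under $\mathbb P_V$. The events $A_V$ are disjoint, and $\|\hat X-X\|\ge\|P_VX\|$ on $A_V$. Summing over $V$ and using (19) gives

$$\frac1{16}\left(\frac{k^2}{8d}\right)^ds^{-d}\le\frac{4k}{s^2}.$$

With $s\le5k^2\Delta$ and $d\ge2$, this implies $(5\Delta)^{d-2}\ge k^3(8d)^{-d}/64$. Multiplying by $(5\Delta)^2\ge25$ gives $(40d\Delta)^d\ge k^3/4$, and hence $\Delta\ge k^{3/d}/(80d)$. ∎

## References

Behdin, K., R. Benbaki, P. Radchenko, and R. Mazumder (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics 22*, 22–42.

Bondell, H. D. and B. J. Reich (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics 65*, 169–177.

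Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics 24*, 2524–2535.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. *Proceedings of the 41st ACM Symposium on Theory of Computing*, 371–380.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics 14*, 188–205.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

Kaufmann, L. and M. Kateri (2022). Simultaneous factors selection and fusion of their levels in penalized logistic regression. arXiv:2212.10073.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics 142*, 201–211.

Nowakowski, S., P. Pokarowski, and W. Rejchel (2021). Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114.

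Oelker, M.-R., J. Gertheiss, and G. Tutz (2012). Regularization and model selection with categorial predictors and effect modifiers in generalized linear models. Technical Report 122, Department of Statistics, University of Munich.

Sclove, S. L., C. Morris, and R. Radhakrishnan (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics 43*, 1481–1490.

Song, C., Z. Zheng, B. Li, and L. Xue (2025). Collapsing categories for regression with mixed predictors. arXiv:2511.06542.

Spokoiny, V. and M. Zhilova (2013). Sharp deviation bounds for quadratic forms. *Mathematical Methods of Statistics 22*, 100–113.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics 9*, 1135–1151.

Stokell, B. G., R. D. Shah, and R. J. Tibshirani (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B 83*, 579–611.

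Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics 46*, 679–710.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Wang, H. and C. Leng (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association 102*, 1039–1048.

Wang, W., S. Wu, Z. Zhu, L. Zhou, and P. X.-K. Song (2024). Supervised homogeneity fusion: A combinatorial approach. *Annals of Statistics 52*, 285–310.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika 92*, 937–950.

Zhou, H. H. and J. T. G. Hwang (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics 33*, 101–125.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
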